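\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\J{\mathbb{J}}
\def\eps{\varepsilon}
\def\g{\mathrm{g}}
\def\bE{\mathbf{E}}
\def\bO{\boldsymbol{\Omega}}
\def\bG{\boldsymbol{\Gamma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Stabilization without Dissipation]{Controlled Lagrangians and Stabilization without Dissipation of Nonholonomic Euler--Poincar\'e Equations with Rotors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when a controlled Lagrangian alone, with no dissipation, can make a steady motion of a nonholonomic Euler--Poincar\'e system with rotors locally exponentially stable, modulo the neighboring steady motions. Our controlled Lagrangians couple the rotors to finitely many extra degrees of freedom, and they always match exactly. We assume that the steady motions form a nondegenerate manifold, and that the transverse linearization $(A,B,C)$ is controllable and observable with $CB+(CB)^T\ne0$. The answer is governed by a Hermitian matrix $W(\omega)$, which measures the work needed to shake the rotors at frequency $\omega$. If $W$ is semidefinite of one sign at all frequencies, an energy condition of Kelvin--Tait--Chetaev type is necessary and sufficient. If $W$ is indefinite at even one frequency, or if there is only one rotor, a scalar interpolation condition is necessary and sufficient. When its nodes are simple and imaginary, this condition always holds and every decay rate is attainable. In that case, under a sign condition at high frequencies, a device with positive kinetic energy suffices exactly when added rotor inertia can make phase volume contract. With a roll rotor and a yaw rotor, the pendulum skate is stabilizable at every nonzero speed and every offset of its center of mass, and we find the exact range of offsets for which such a passive device suffices.
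\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivating Example: A Pendulum Skate That Balances Itself}
The pendulum skate of Gzenda and Putkaradze~\cite{GP} is a rigid body on a frictionless blade that cannot slip sideways. Its upright sliding is unstable. Garcia and Ohsawa~\cite{GO} extended the matching conditions of Bloch, Leonard, and Marsden~\cite{BLM} to nonholonomic Euler--Poincar\'e equations with advected parameters. With one rotor, they obtained Lyapunov stability for the skate whose center of mass lies over the contact point. Their stability proof needs two first integrals special to this integrable case. It leaves open which steady motions of a general nonholonomic system a controlled Lagrangian can stabilize.

Nonholonomic systems conserve energy but need not conserve phase volume. Their steady motions can therefore attract, as the riderless bicycle shows~\cite{Ko}. So a closed loop that is exactly Lagrangian may be \emph{exponentially} stable without the damping usually added after matching. If the added kinetic energy is positive, the controller may even be read as a mechanism with no motor. We shall see, for instance, that the skate rights itself when two rotors are coupled gyroscopically to one frictionless top-heavy element.

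\subsection{Main Results and Outline}
In Section~\ref{sec:matching} we add to the Lagrangian a term that couples the rotor speeds to internal variables. Matching is then exact for every system in the setting of \cite{GO}, whatever its degree of underactuation. The feedback laws of \cite{BLM,GO} are the case of no internal variables. All our necessary conditions refer to this class of controlled Lagrangians.

Section~\ref{sec:work} contains the main results. They hold under Assumptions~\ref{asm:clean} and~\ref{asm:min}: a nondegenerate manifold of steady motions, a controllable and observable linearization, and $CB+(CB)^T\neq0$. No additional first integrals are needed.
\begin{itemize}
\item If the work matrix $W$ has one sign at all frequencies, stabilization is possible exactly when an energy is positive on the states that the rotors do not sense. Internal variables are then of no help (Theorem~\ref{thm:definite}).
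\item If $W$ is indefinite at a single frequency, or there is one rotor, stabilization is possible exactly when a scalar interpolation problem is solvable. If its nodes are simple and imaginary, every decay rate is attainable, however many unstable modes there are (Theorem~\ref{thm:main}).
\end{itemize}
Under our assumptions this leaves out only systems with at least two rotors for which $W$ is semidefinite at each frequency but changes sign. All entries of $W$ must then vanish at one positive frequency. The stability we obtain is local, and we do not bound the number of internal variables.

In Section~\ref{sec:passive} we require the added kinetic energy to be positive. In the second case above, with simple imaginary nodes and a sign condition on $CB$, Liouville's formula is then the only obstruction (Theorem~\ref{thm:passive}). Section~\ref{sec:skate} applies the theory to the skate with an arbitrary fore-and-aft offset.

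Earlier nonholonomic matching results, such as \cite{ZBM1}, concern special classes of systems. Exact criteria are known for some holonomic systems~\cite{Ch}. Hamiltonian and Lagrangian controllers go back at least to \cite{vdS,OLKP}, where asymptotic stability comes from added damping. Helmke, Rosenthal, and Wang~\cite{HRW} studied symmetric feedback for plants that are themselves symmetric or Hamiltonian. Our use of the Lyapunov--Malkin theorem follows \cite{ZBM2}. Theorem~\ref{thm:definite} adapts the storage argument for negative imaginary systems~\cite{LP}. The key to Theorem~\ref{thm:main} is that an indefinite Hermitian polynomial form represents a polynomial whose removable roots all lie on the imaginary axis. The idea behind this step is Scheiderer's theorem~\cite{Sc} (see also \cite{BKP}) that divisors of high degree on a real curve with real points are equivalent to sums of real points. We prove the version we need directly.

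\section{Controlled Lagrangian and Matching}\label{sec:matching}
\subsection{Nonholonomic Euler--Poincar\'e Equations with Rotors}
We use the setting of \cite{GO}. Let $\mathfrak s$ be a Lie algebra, $\Gamma$ an advected parameter, $\mathfrak d(\Gamma)\subset\mathfrak s$ the constraint subspace, and $\theta\in\mathbb T^k$ the rotor angles. The parameter $\Gamma$ ranges over an invariant manifold on which $\mathfrak d$ has constant rank. The reduced Lagrangian $\ell(\xi,\dot\theta,\Gamma)$ is a positive definite quadratic form in $(\xi,\dot\theta)$ minus a smooth potential $U(\Gamma)$. With rotor momenta $\pi=\partial\ell/\partial\dot\theta$ and torques $\mathsf t$, the equations for $\xi\in\mathfrak d(\Gamma)$ are
\begin{equation}\label{eq:EP}
\frac{d}{dt}\frac{\delta\ell}{\delta\xi}-\operatorname{ad}^*_\xi\frac{\delta\ell}{\delta\xi}-\mathbf K\Bigl(\frac{\delta\ell}{\delta\Gamma},\Gamma\Bigr)\in\mathfrak d^\circ(\Gamma),\qquad \dot\Gamma=-\xi\Gamma,\qquad\dot\pi=\mathsf t,
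\end{equation}
where $\mathbf K$ is the momentum map of the representation carrying $\Gamma$.

Let $z$ consist of $\Gamma$ and the restriction of $\delta\ell/\delta\xi$ to $\mathfrak d(\Gamma)$. Then $(z,\pi)$ determines $(\xi,\dot\theta)$. Eliminating the multipliers as in \cite[Section~4]{GO} gives
\[
\dot z=f(z,\pi),\qquad\dot\theta=h(z,\pi),\qquad\dot\pi=\mathsf t .
\]
The matrix $\partial h/\partial\pi$ is a diagonal block of the inverse constrained mass matrix, so it is symmetric and positive definite. A \emph{steady motion} is a zero $(z_0,\pi_0)$ of $f$.

\begin{assumption}\label{asm:clean}
Near $(z_0,\pi_0)$, the zeros of $f$ form a manifold with tangent space $\ker Df(z_0,\pi_0)$.
\end{assumption}

Let $E$ be the image of $Df(z_0,\pi_0)$, and let $n=\dim E$. At $(z_0,\pi_0)$ put
\[
A=\partial_zf|_E,\quad B=\partial_\pi f,\quad C=\partial_zh|_E,\quad D=\partial_\pi h,\quad S=\tfrac12\bigl(CB+(CB)^T\bigr).
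\]
Restricting to $E$ discards the directions, such as the forward speed, that no torque can change to first order.

\begin{assumption}\label{asm:min}
The triple $(A,B,C)$ is controllable and observable, and $S\ne0$.
\end{assumption}

Uncontrollable or unobservable modes are unaffected by our controllers. If there are such modes, they must be stable, and one applies the criteria to the minimal part.

\subsection{Controlled Lagrangian with Internal Variables}
Put $y=\dot\theta-h(z_0,\pi_0)$, and let $\eta\in\R^N$ with $N\ge0$. We consider
\begin{equation}\label{eq:CL}
\tilde\ell=\ell(\xi,\dot\theta,\Gamma)+L_{\rm c}(y,\eta,\dot\eta),
\end{equation}
where $L_{\rm c}$ is a quadratic form with invertible Hessian in $\dot\eta$. In terms of $\zeta=(\eta,\partial L_{\rm c}/\partial\dot\eta)$, write
\[
L_{\rm c}-\dot\eta\cdot\frac{\partial L_{\rm c}}{\partial\dot\eta}=\frac12y^T\Lambda y+y^TF\zeta-\frac12\zeta^TH\zeta .
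\]
Every $F$ and all symmetric $\Lambda,H$ arise in this way, provided the lower right $N\times N$ block $H_{pp}$ is invertible.

We call $L_{\rm c}$ a \emph{device} if $I+\Lambda D$ is invertible, so that $\tilde\ell$ is regular near the steady motion. A device is \emph{passive} if its Hessian in $(y,\dot\eta)$ is positive definite, that is, if $\Lambda>0$ and $H_{pp}>0$. A passive device thus has positive masses and gyroscopic couplings. Its potential energy may have any signature.

\begin{proposition}[Matching]
The uncontrolled nonholonomic equations of $\tilde\ell$, with the constraint $\xi\in\mathfrak d(\Gamma)$, coincide with \eqref{eq:EP} under the dynamic feedback
\begin{equation}\label{eq:law}
\mathsf t=-\frac d{dt}(\Lambda y+F\zeta),\qquad\dot\zeta=\J(H\zeta-F^Ty),\qquad\J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\end{equation}
The closed loop conserves the energy of $\tilde\ell$ and the momentum $\tilde\pi=\pi+\Lambda y+F\zeta$.
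\end{proposition}
\begin{proof}
Since $L_{\rm c}$ involves neither $\xi$ nor $\Gamma$, the first two equations in \eqref{eq:EP} are unchanged. The Euler--Lagrange equations for $\theta$ and $\eta$ are \eqref{eq:law}. Energy is conserved because $\tilde\ell$ is autonomous and the constraints are linear.
\end{proof}

\begin{remark}
For $N=0$ and $\Lambda=\rho_{ab}-\mathbb G_{ab}$, in the notation of \cite[Section~6]{GO}, this is the control law of that paper.
\end{remark}

\subsection{Stability}
We say that a device \emph{stabilizes} the steady motion if the linear system
\begin{equation}\label{eq:loop}
\dot x=Ax+Bu,\quad y=Cx+Du,\quad u=-\Lambda y-F\zeta,\quad\dot\zeta=\J(H\zeta-F^Ty)
\end{equation}
on $E\times\R^{2N}$ is Hurwitz, meaning that all its eigenvalues have negative real part.

\begin{proposition}\label{prop:nonlinear}
For a stabilizing device, the equilibrium $(z,\pi,\zeta)=(z_0,\pi_0,0)$ of the nonlinear closed loop is Lyapunov stable. Every nearby solution converges exponentially to a nearby equilibrium.
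\end{proposition}
\begin{proof}
See Appendix~\ref{app:nonlinear}.
\end{proof}

\subsection{Transfer Functions}
For a real rational matrix $M$, write $M^*(s)=M(-s)^T$. We reserve $\dagger$ for the conjugate transpose. Call a $k\times k$ real rational matrix $K$ \emph{Hamiltonian} if it is proper and $K^*=K$. Put
\[
G=C(sI-A)^{-1}B,\qquad d=\det(sI-A).
\]
In \eqref{eq:loop} we have $u=-K_{\rm c}y=-KCx$, where
\begin{equation}\label{eq:K}
K_{\rm c}=\Lambda+F(H+s\J)^{-1}F^T,\qquad K=(I+K_{\rm c}D)^{-1}K_{\rm c}.
\end{equation}
Both matrices are Hamiltonian. The characteristic polynomial of \eqref{eq:loop} is
\begin{equation}\label{eq:p}
p=\beta\,d\,\det(I+GK).
\end{equation}
Here $\beta$ is the characteristic polynomial of the resulting realization of $K$, so $\beta$ times any minor of $K$ is a polynomial. Also $\beta$ is even, being a constant multiple of $\det(H+s\J)\det(I+K_{\rm c}D)$.

We call a Hamiltonian $K$ \emph{stabilizing} if \eqref{eq:p} is Hurwitz when $\beta$ comes from a minimal realization. A stabilizing device gives a stabilizing $K$. The converse rests on the following realization result, which goes back to \cite{BR}.

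\begin{lemma}\label{lem:realize}
Every Hamiltonian matrix has a minimal realization of the form $\Lambda+F(H+s\J)^{-1}F^T$, with $\Lambda$ and $H$ symmetric. If $K$ is stabilizing, there are stabilizing devices whose characteristic polynomials are arbitrarily close to that of $K$. If $I-K(\infty)D$ is invertible, they may be taken with $\Lambda=(I-K(\infty)D)^{-1}K(\infty)$.
\end{lemma}
\begin{proof}
Take a minimal realization $\Lambda+F(sI-A_{\rm c})^{-1}B_{\rm c}$. By the state space isomorphism theorem, there is a unique invertible $T$ with $TA_{\rm c}=-A_{\rm c}^TT$, $TB_{\rm c}=F^T$, and $F=-B_{\rm c}^TT$. The matrix $-T^T$ satisfies the same equations, so $T$ is skew. Choose coordinates with $T=\J$, and put $H=-\J A_{\rm c}$.

For the second claim, add a small multiple of $I$ to $K$ if necessary, so that $I-K(\infty)D$ is invertible. Then $K_{\rm c}=(I-KD)^{-1}K$ is Hamiltonian and has the same McMillan degree as $K$. Realize it minimally, and perturb $H$ so that $H_{pp}$ is invertible.
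\end{proof}

\section{Work Matrix and Stabilizability}\label{sec:work}
Assumptions~\ref{asm:clean} and~\ref{asm:min} are in force in this section and the next.

\subsection{Work Matrix}
Define the Hermitian matrix
\[
W(\omega)=\frac{G(i\omega)-G(i\omega)^\dagger}{2i}=\frac{(G-G^*)(i\omega)}{2i}.
\]
If the rotor momenta oscillate as $\operatorname{Re}(ue^{i\omega t})$, the motors supply the linearized system with average power $\frac\omega2u^\dagger W(\omega)u$. This power vanishes for a Hamiltonian system. Nonholonomic constraints let the oscillation trade energy with the underlying steady motion, in either direction.

For Hamiltonian $K$ and $T=(I+GK)^{-1}G$, direct multiplication gives
\begin{equation}\label{eq:congruence}
T-T^*=(I+GK)^{-1}(G-G^*)\bigl((I+GK)^{-1}\bigr)^*.
\end{equation}
So Lagrangian feedback preserves the signature of $W(\omega)$ at all but finitely many frequencies.

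Call a constant symmetric matrix $K_0$ \emph{generic} if $d_0=\det(sI-A+BK_0C)$ has simple roots and is coprime to $d_0^*$.

\begin{lemma}\label{lem:generic}
The generic matrices are open and dense among symmetric matrices. With $G_0=C(sI-A+BK_0C)^{-1}B$, the common zeros of the entries of $G_0-G_0^*$, with their multiplicities, are the same for all generic $K_0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

Let $\chi_0$ be the monic polynomial with these zeros. It is even or odd. Let $\chi$ be whichever of $\chi_0$ and $s\chi_0$ is odd.

Replacing $(A,K)$ by $(A-BK_0C,K-K_0)$ leaves \eqref{eq:p} unchanged. \emph{In the rest of this section we fix a generic $K_0$ and make this replacement.} Thus $d$ has simple roots and is coprime to $d^*$. In particular it has no imaginary roots. The polynomial matrix
\begin{equation}\label{eq:Psi}
\Psi=dd^*(G-G^*)=2(-1)^nS\,s^{2n-1}+\cdots
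\end{equation}
is nonzero at each root of $dd^*$, because the residues of $G$ are nonzero. Hence $\chi_0$ is the greatest common divisor of the entries of $\Psi$.

\subsection{One-Signed Case}
\begin{theorem}\label{thm:definite}
Suppose that $\varsigma W(\omega)\ge0$ for all $\omega>0$, where $\varsigma=\pm1$ is fixed. Then there is a symmetric $P$ with
\begin{equation}\label{eq:KYP}
(Px+\varsigma C^Tu)\cdot(Ax+Bu)\le0\qquad\text{for all }x,u.
\end{equation}
For any such $P$, the following are equivalent:
\begin{enumerate}
\item[(i)] some device stabilizes the steady motion;
\item[(ii)] $P$ is positive definite on $\ker C$;
\item[(iii)] some device with $N=0$ stabilizes the steady motion.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(A,B)$ be controllable, with no imaginary eigenvalue of $A$, and let $M(x,u)$ be a quadratic form. The Kalman--Yakubovich--Popov lemma~\cite{Ra} says that $M(x,u)+Px\cdot(Ax+Bu)\le0$ for some symmetric $P$ exactly when the Hermitian extension of $M$ is nonpositive on all solutions of $i\omega x=Ax+Bu$, $\omega\in\R$. For $M=\varsigma u\cdot C(Ax+Bu)$, that value is $-\varsigma\omega\,u^\dagger Wu\le0$. This gives $P$.

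Assume (i). Realize a stabilizing $K$ by Lemma~\ref{lem:realize} as $u=-\Lambda Cx-F\zeta$, $\dot\zeta=\J(H\zeta-F^TCx)$. Put
\[
Q=\tfrac12x^TPx-\varsigma\bigl(\tfrac12(Cx)^T\Lambda Cx+(Cx)^TF\zeta-\tfrac12\zeta^TH\zeta\bigr).
\]
Then $\dot Q$ is the left side of \eqref{eq:KYP}. All solutions tend to zero, so $Q\ge0$, and hence $P\ge0$ on $\ker C$. Stability survives replacing $\Lambda$ by $\Lambda+\varsigma\eps I$ for small $\eps>0$, so in fact $Q\ge\frac\eps2|Cx|^2$.

Suppose that $Cx_0=0$ and $x_0^TPx_0=0$. Then $Q$ vanishes along the solution starting at $(x_0,0)$, and therefore so do $Cx$ and the gradient of $Q$. This gives $\dot\zeta=0$, so $\zeta=0$ and $u=0$. Observability yields $x_0=0$, which proves (ii).

Assume (ii). Then $P-\varsigma C^TKC>0$ for a nonempty open set of constant symmetric $K$. For these $K$, the function $Q$ is positive definite and nonincreasing, so $A-BKC$ has no eigenvalue with positive real part. By Lemma~\ref{lem:generic} we can also exclude imaginary eigenvalues. Lemma~\ref{lem:realize} gives (iii), which implies (i).
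\end{proof}

\subsection{Indefinite Case}
The energy obstruction disappears as soon as $W$ is indefinite on a band of frequencies, however narrow.

\begin{theorem}\label{thm:main}
Suppose that $W(\omega_0)$ is indefinite for some $\omega_0>0$, or that $k=1$.
\begin{enumerate}
\item[(i)] A stabilizing device exists if and only if there is a real Hurwitz polynomial $p$ with
\begin{equation}\label{eq:interp}
\chi\mid d^*p-dp^*,\qquad\deg p>\deg\chi,\qquad\deg p\equiv n\pmod2.
\end{equation}
\item[(ii)] Suppose that all roots of $\chi$ are simple and imaginary, as when $\chi=s$. Then for every $\gamma>0$, some device places all eigenvalues of \eqref{eq:loop} in $\operatorname{Re}s<-\gamma$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:interp} asks that the Blaschke product $p^*/p$ interpolate $d^*/d$ at the roots of $\chi$. It is a scalar Nevanlinna--Pick problem, whatever the number of rotors.

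The proof uses three preparatory results. The first is the main step: it reduces the problem to one channel without creating new interpolation nodes off the imaginary axis.

\begin{proposition}\label{prop:represent}
Under the hypothesis of Theorem~\ref{thm:main}, there is $e\in\R[s]^k$ with
\[
e^*\Psi e=\chi\rho,\qquad\deg(\chi\rho)=2n-1+2\deg e,
\]
where $\rho$ is even, is coprime to $\chi$, and has only simple imaginary roots.
\end{proposition}
\begin{proof}
If $k=1$, take $e=1$. For the indefinite case, see Appendix~\ref{app:represent}.
\end{proof}

The second shows that simple imaginary nodes impose no restriction.

\begin{lemma}\label{lem:boundary}
Let $\mu$ be an odd polynomial. Let $\rho$ be even and coprime to $\mu$, with only simple imaginary roots. Suppose that $p$ is monic and Hurwitz, $\deg p>\deg\mu$, and $\mu\mid d^*p-dp^*$. Then there is a monic Hurwitz $\tilde p$ with $\mu\rho\mid d^*\tilde p-d\tilde p^*$, with the same sum of roots as $p$ and the same parity of degree.
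\end{lemma}
\begin{proof}
For $\omega>0$ with $\mu(i\omega)\ne0$ and a real polynomial $b$ of degree at most one, consider the move
\[
p\mapsto(s^2+\omega^2)p+\eps\mu b .
\]
It preserves divisibility by $\mu$ and the two leading coefficients. The new root near $i\omega$ has real part
\[
-\frac{\eps}{2\omega}\operatorname{Im}\frac{\mu b}{p}(i\omega)+O(\eps^2).
\]
Since $b(i\omega)$ is an arbitrary complex number, the result can be kept Hurwitz. First use this move to make $\deg p>\deg(\mu\rho)$.

Now treat the factors $s^2+\omega^2$ of $\rho$ in turn. Such a factor divides $d^*p-dp^*$ exactly when $(p/d)(i\omega)$ is real. If this fails, apply the move at $\omega$ with $(\mu b)(i\omega)=\pm d(i\omega)$. One of the two signs gives a Hurwitz polynomial, and the new ratio is real. Then absorb the factor into $\mu$ and continue.
\end{proof}

The third is the mechanical counterpart of this move.

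\begin{lemma}\label{lem:osc}
Let $L_{\rm c}$ stabilize, and let $i\omega$, with $\omega>0$, lie outside a finite set depending on $L_{\rm c}$. Suppose that $\varsigma W(\omega)$ has a positive eigenvalue, where $\varsigma=\pm1$. Then for suitable $e_0,e_1\in\R^k$ and small $\eps>0$, the device
\[
L_{\rm c}+\tfrac\varsigma2(\dot\eta_0^2-\omega^2\eta_0^2)+\eps\,y\cdot(e_0\eta_0+e_1\dot\eta_0)
\]
also stabilizes.
\end{lemma}
\begin{proof}
With $e=e_0+se_1$, the new terms add $\varsigma\eps^2ee^*/(s^2+\omega^2)$ to $K_{\rm c}$. Let $T$ be the transfer function of \eqref{eq:loop} from an input added to $u$ to the output $y$. Up to a constant, $p$ is multiplied by $s^2+\omega^2+\varsigma\eps^2e^*Te$. The two new roots have real part
\[
-\frac{\varsigma\eps^2}{2\omega}\operatorname{Im}(e^*Te)(i\omega)+O(\eps^4).
\]
Apply \eqref{eq:congruence} to $K_{\rm c}$ and the original transfer function from $u$ to $y$. Since $D$ is symmetric, it shows that $(T-T^*)(i\omega)/2i$ is congruent to $W(\omega)$ outside a finite set. So we can choose $e(i\omega)$ to make the leading term negative.
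\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} Let $p$ be the characteristic polynomial for a stabilizing device. Its degree is $n+2N$, which we may assume exceeds $\deg\chi$ by Lemma~\ref{lem:osc}. Since $\beta$ is even and $K^*=K$, equation \eqref{eq:p} gives
\begin{equation}\label{eq:identity}
d^*p-dp^*=dd^*\beta\,\bigl(\det(I+GK)-\det(I+G^*K)\bigr).
\end{equation}
By the Cauchy--Binet formula, $\beta\det(I+GK)$ is a polynomial in the entries of $G$ with coefficients in $\R[s]$. Hence \eqref{eq:identity} vanishes at each root of $\chi_0$ to at least the order of $G-G^*$. It is odd, so it is divisible by $\chi$.

\emph{Sufficiency.} Take $e$ and $\rho$ from Proposition~\ref{prop:represent}. By Lemma~\ref{lem:boundary} we may assume that $p$ is monic and that
\[
\alpha=\frac{d^*p-dp^*}{\chi\rho}
\]
is a polynomial. It is even. The polynomial $\nu=e^*(dG)e$ satisfies $d^*\nu-d\nu^*=\chi\rho$, and therefore
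\[
d^*(p-\alpha\nu)=d\,(p-\alpha\nu)^*.
\]
Since $d$ and $d^*$ are coprime, $p-\alpha\nu=\beta d$ for an even polynomial $\beta$.

The polynomial $d^*p-dp^*$ is odd while $n+\deg p$ is even, so its degree is at most $n+\deg p-1$. Thus $\deg\alpha\le\deg p-n-2\deg e$. Also $\deg\nu\le n-1+2\deg e$, and so $\deg\beta=\deg p-n$. It follows that
\begin{equation}\label{eq:design}
K=\frac\alpha\beta\,ee^*
\end{equation}
is proper and Hamiltonian, with $\beta d\det(I+GK)=\beta d+\alpha\nu=p$. Since $K$ has rank at most one, the characteristic polynomial of its minimal realization divides $\beta$. The closed-loop polynomial therefore divides $p$, and Lemma~\ref{lem:realize} gives a stabilizing device.

\emph{Decay rate.} Let $i\omega_1,\dots,i\omega_r$ be the roots of $\chi\rho$ with $\omega_j>0$. By the preceding construction, it suffices to find $p=\prod_{i=1}^M(s+\lambda_i)$ with $\lambda_i>\gamma$, $M\equiv n\pmod2$, and every $(p/d)(i\omega_j)$ real. The arguments of the numbers $p(i\omega_j)$ form the vector $\sum_i\vartheta(\lambda_i)$, where
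\[
\vartheta(\lambda)=\bigl(\arctan(\omega_j/\lambda)\bigr)_{j=1}^r .
\]
The components $-\omega_j/(\lambda^2+\omega_j^2)$ of $\vartheta'$ are linearly independent functions on $(\gamma,\infty)$. By the inverse function theorem, the set of sums of $r$ values of $\vartheta$ contains a ball. The set of sums of $M$ values then contains a ball of radius proportional to $\lfloor M/r\rfloor$. For large $M$, every choice of arguments is attained.
\end{proof}

\begin{remark}\label{rem:strict}
If $p$ and $d$ have the same sum of roots, then $d^*p-dp^*$ has degree at most $n+\deg p-3$. The matrix \eqref{eq:design} then vanishes at infinity.
\end{remark}

\section{Stabilization by Passive Devices}\label{sec:passive}
From now on $A$ is again the original matrix, which describes the system with free rotors.

\begin{theorem}\label{thm:passive}
Assume the hypotheses of Theorem~\ref{thm:main}(ii), and suppose that $S$ has a negative eigenvalue. Let $\delta_1,\dots,\delta_k$ be the eigenvalues of $D^{-1}S$. The following are equivalent:
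\begin{enumerate}
\item[(i)] some passive device stabilizes the steady motion;
\item[(ii)] some passive device with $N=0$ gives the system \eqref{eq:loop} a negative trace;
\item[(iii)] $\tr A<\sum_j\max(\delta_j,0)$.
\end{enumerate}
\end{theorem}

Since $W(\omega)=-S/\omega+O(\omega^{-2})$, the hypotheses on $W$ and $S$ both hold when $S$ is indefinite.

\begin{proof}
By \eqref{eq:p} and the evenness of $\beta$, the trace of \eqref{eq:loop} is $\tr A-\tr(K(\infty)S)$. As $\Lambda$ ranges over the positive definite matrices, $K(\infty)=(\Lambda^{-1}+D)^{-1}$ ranges over $0<K_0<D^{-1}$. On this set the supremum of $\tr(K_0S)$ is $\sum_j\max(\delta_j,0)$. Hence (i) implies (ii), and (ii) is equivalent to (iii).

Assume (ii). Choose a generic $K_0$ with $0<K_0<D^{-1}$ and $\tr(A-BK_0C)<0$. Take a monic Hurwitz polynomial of degree $n+2$ whose roots add up to this trace. Apply Lemma~\ref{lem:boundary} to it, with $\mu=s$ and with $\chi\rho/s$ in place of $\rho$. The construction \eqref{eq:design} and Remark~\ref{rem:strict} give, for the original system, a stabilizing $K$ with $K(\infty)=K_0$. Lemma~\ref{lem:realize} then gives a stabilizing device with $\Lambda=(K_0^{-1}-D)^{-1}>0$.

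It remains to achieve $H_{pp}>0$. Symplectic changes of $\zeta$ preserve $\Lambda$ and the closed-loop spectrum. Perturb $H$ so that $\J H$ has simple nonzero eigenvalues. By Williamson's normal form~\cite{Wi}, the function $\frac12\zeta^TH\zeta$ is then symplectically a direct sum of blocks
\[
\tfrac12(\mathsf p^2-\lambda^2\mathsf q^2),\qquad\pm\tfrac12(\mathsf p^2+\omega^2\mathsf q^2),\qquad\tfrac12|\mathsf p|^2+\tfrac\kappa2|\mathsf q|^2+b(\mathsf q_1\mathsf p_2-\mathsf q_2\mathsf p_1).
\]
The last block, with $\kappa<0$, accounts for a complex quadruple of eigenvalues. Only the negative oscillators fail to be positive in $\mathsf p$.

For each negative oscillator, of frequency $\omega_-$, use Lemma~\ref{lem:osc} to add a positive oscillator of some frequency $\omega_+>\omega_-$. This is possible because $W$ has a positive eigenvalue at all high frequencies. For small $\eps$ it keeps $\Lambda>0$. Now the last block above, with
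\[
\sqrt\kappa=\tfrac12(\omega_+-\omega_-),\qquad b=\tfrac12(\omega_++\omega_-),
\]
splits into oscillators of signed frequencies $\sqrt\kappa+b=\omega_+$ and $\sqrt\kappa-b=-\omega_-$. So it is symplectically equivalent to our pair. In these coordinates $H_{pp}=I$, and the device is passive.
\end{proof}

\section{Stabilization of Pendulum Skate}\label{sec:skate}
\subsection{Equations of Motion}
We use the body frame of \cite{GP,GO}, with $\bE_1$ along the blade. The center of mass is at $\mathbf r=a\bE_1+l\bE_3$ with $l>0$, so that \cite{GO} treats $a=0$. Rotors along $\bE_1$ and $\bE_3$ have axial moments $J=\diag(J_1,J_3)$. The remaining central inertia is $\mathbb I=\diag(I_1,I_2,I_3)>0$. Thus
\[
\ell=\tfrac12\bO^T\mathbb I\bO+\tfrac m2|\mathbf Y+\bO\times\mathbf r|^2+\tfrac12\sum_{i=1,3}J_i(\Omega_i+\dot\theta_i)^2-m\g\,\bG\cdot\mathbf r .
\]
In terms of the lean angle $\phi$, the heading $\psi$, and the speed $v$, the constraints give
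\[
\bG=(0,\sin\phi,\cos\phi),\qquad\bO=\dot\phi\,\bE_1+\dot\psi\,\bG,\qquad\mathbf Y=v\bE_1 .
\]
Put $\boldsymbol\Pi=\partial\ell/\partial\bO$, $\mathbf P=\partial\ell/\partial\mathbf Y$, and $\mathbf n=\bG\times\bE_1$. For $p_1=\boldsymbol\Pi\cdot\bE_1$, $p_2=\boldsymbol\Pi\cdot\bG$, and $p_3=\mathbf P\cdot\bE_1$, equations \eqref{eq:EP} become
\begin{equation}\label{eq:skate}
\dot p_1=\dot\psi\,\boldsymbol\Pi\cdot\mathbf n+m\g l\sin\phi,\qquad\dot p_2=-v\,\mathbf P\cdot\mathbf n,\qquad\dot p_3=\dot\psi\,\mathbf P\cdot\mathbf n,
\end{equation}
where $\mathbf P\cdot\mathbf n=m(a\dot\psi-l\dot\phi\cos\phi)$.

Upright sliding is the steady motion with $\phi=\dot\phi=\dot\psi=0$, $\pi=0$, and $v=v_0\ne0$. Set
\[
\mathsf M=\begin{bmatrix}I_1+ml^2&-mal\\-mal&I_3+ma^2\end{bmatrix},\quad\mathsf R=mv_0\begin{bmatrix}0&-l\\0&a\end{bmatrix},\quad Z=\mathsf M+\frac{\mathsf R}s-\frac{m\g l}{s^2}\diag(1,0).
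\]
To first order, $(p_1,\,p_2-mlv_0\phi)=\mathsf Mw+\pi$ with $w=(\dot\phi,\dot\psi)$. Also $\boldsymbol\Pi\cdot\mathbf n=mlv_0$ at the steady motion. Linearizing \eqref{eq:skate} gives $Zw=-\pi$ and $y=J^{-1}\pi-w$. Hence $G=Z^{-1}-\mathsf M^{-1}$ and $D=J^{-1}+\mathsf M^{-1}$, with
\begin{equation}\label{eq:cubic}
s^3\det Z=(\det\mathsf M)s^3+mav_0I_1s^2-m\g l(I_3+ma^2)s-m^2\g lav_0 .
\end{equation}

\subsection{Stabilization of Sliding Equilibrium}
\begin{theorem}
For every $a$ and every $v_0\ne0$, upright sliding of the two-rotor skate is stabilized by a controlled Lagrangian \eqref{eq:CL}, with any prescribed decay rate for \eqref{eq:loop}. It is stabilized by a passive device if and only if
\[
av_0\ge0\qquad\text{or}\qquad4a^2I_1(I_1+J_1)<l^2J_1J_3 .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:skate}, $\dim E\le3$, and $\dim E\le2$ if $a=0$. By \eqref{eq:cubic}, $\det Z^{-1}$ has three poles if $a\neq0$ and two if $a=0$. So the bounds are attained and $(A,B,C)$ is minimal. The nearby steady motions are given by $\phi=\dot\phi=\dot\psi=0$ if $a\ne0$, and by $\dot\phi=\dot p_1=0$ if $a=0$. In both cases they form a manifold of codimension $\dim E$, which gives Assumption~\ref{asm:clean}. Moreover
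\[
S=-\tfrac12\mathsf M^{-1}(\mathsf R+\mathsf R^T)\mathsf M^{-1}
\]
is indefinite.

A passive device with $N=0$ imposes $\pi=\mathsf Lw$, where $\mathsf L=(J^{-1}+\Lambda^{-1})^{-1}$ ranges over $0<\mathsf L<J$. Choose it so that the corresponding $K_0$ is generic. Then \eqref{eq:congruence} gives
\[
\mathsf R+\mathsf R^T=-s\,(Z+\mathsf L)\,V(G_0-G_0^*)V^T(Z+\mathsf L)^*,\qquad V=I-\mathsf M^{-1}K_0 .
\]
So $G_0-G_0^*$ cannot vanish at any $s\ne0$. Suppose that it were $O(s^2)$ at the origin. If $a\ne0$, the $(2,2)$ entry on the right would be $O(s)$. If $a=0$, the $(1,2)$ entry would be $O(s)$. In each case that entry on the left is a nonzero constant. Hence $\chi=s$, and Theorems~\ref{thm:main}(ii) and~\ref{thm:passive} apply.

The trace in Theorem~\ref{thm:passive}(ii) is
\[
-\tr\bigl((\mathsf M+\mathsf L)^{-1}\mathsf R\bigr)=-\frac{mv_0\bigl(a(I_1+\mathsf L_{11})+l\mathsf L_{12}\bigr)}{\det(\mathsf M+\mathsf L)} .
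\]
Put $\bar a=a\operatorname{sgn}v_0$. The supremum of $\bar a\mathsf L_{11}\pm l\mathsf L_{12}$ over $0<\mathsf L<J$ is the positive eigenvalue of $J^{1/2}\left[\begin{smallmatrix}\bar a&\pm l/2\\\pm l/2&0\end{smallmatrix}\right]J^{1/2}$. So the trace can be made negative exactly when
\[
\bar a(2I_1+J_1)+\sqrt{a^2J_1^2+l^2J_1J_3}>0 .
\]
This is the stated condition.
\end{proof}

\begin{example}[An explicit passive device]
For $a=0$, one internal variable is enough. Take
\[
L_{\rm c}=\tfrac12y^T\Lambda y+\eta\,\mathsf f\cdot y+\tfrac12\dot\eta^2+\tfrac12\gamma^2\eta^2,\qquad\Lambda>0,
\]
which resembles the top-heavy gimbal of a gyroscopic monorail. Write
\[
\mathsf M+\mathsf L=\begin{bmatrix}\mu_1&b\\b&\mu_2\end{bmatrix},\quad\Delta=\mu_1\mu_2-b^2,\quad c=J(J+\Lambda)^{-1}\mathsf f,\quad\kappa=\gamma^2-\mathsf f^T(J+\Lambda)^{-1}\mathsf f .
\]
Then $\pi=\bigl(\mathsf L+cc^T/(s^2-\kappa)\bigr)w$, and the characteristic polynomial is proportional to
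\begin{multline*}
\Delta s^4+mlv_0b\,s^3+(\mu_2c_1^2-2bc_1c_2+\mu_1c_2^2-\kappa\Delta-m\g l\mu_2)s^2\\+mlv_0(c_1c_2-\kappa b)s+m\g l(\kappa\mu_2-c_2^2).
\end{multline*}
Fix $\kappa>0$ and $\Lambda$ with $v_0b>0$, and let $c_1\to\infty$ with $c_1c_2=2\kappa b$. The coefficient of $s^2$ tends to infinity and the others have positive limits. By the Routh--Hurwitz criterion, the device stabilizes for large $c_1$.
\end{example}

\begin{remark}[The interpolation obstruction occurs]
With the roll rotor alone, $G=(Z^{-1}-\mathsf M^{-1})_{11}$. If $a=0$, then $G=G^*$ and $d$ is even, so \eqref{eq:identity} makes $p$ even. If $av_0<0$, then $G-G^*=O(s^5)$ at the origin, and \eqref{eq:identity} and \eqref{eq:cubic} force
\[
\frac{p'(0)}{p(0)}=\frac{d'(0)}{d(0)}=\frac{I_3+ma^2}{mav_0}<0
\]
whenever $p(0)\neq0$. In neither case can $p$ be Hurwitz. In particular, no device upgrades the Lyapunov stability of \cite{GO} to stability in the sense of \eqref{eq:loop} with that rotor alone.
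\end{remark}

\appendix
\section{Some Proofs}
\subsection{Proof of Proposition~\ref{prop:nonlinear}}\label{app:nonlinear}
We use the Lyapunov--Malkin theorem~\cite{ZBM2} in the following form. Suppose that the zeros of a smooth vector field $V$ near an equilibrium form a manifold tangent to $\ker DV$, and that $DV$ is Hurwitz on an invariant complement of its kernel. Then the equilibrium is Lyapunov stable, and nearby solutions converge exponentially to zeros of $V$.

Since $I+\Lambda D$ is invertible, $(z,\zeta,\tilde\pi)$ are local coordinates. In them $V=(f,\dot\zeta,0)$. The map $DV$ has image in $E\times\R^{2N}\times\{0\}$ and restricts there to \eqref{eq:loop}. So this subspace is an invariant complement of the kernel.

Let $\operatorname{pr}$ be a linear projection onto $E$ in a chart. Then $\operatorname{pr}\circ f$ is a submersion. Its zero set contains that of $f$ and has the same dimension, by Assumption~\ref{asm:clean}. The two sets therefore agree locally. Hence the zeros of $V$ are those of the submersion $(\operatorname{pr}\circ f,\dot\zeta)$, and the theorem applies.\qed

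\subsection{Proof of Lemma~\ref{lem:generic}}\label{app:generic}
Write $d_K=\det(sI-A+BKC)$ for constant symmetric $K$.

First, no $\lambda\in\mathbb C$ is a root of every $d_K$. Otherwise it would be a root for every complex symmetric $K$. Choose $K$ so that $M=\lambda I-A+BKC$ has maximal rank, and take nonzero $v,w$ with $Mv=0$ and $w^TM=0$. Minimality gives $Cv\ne0$ and $w^TB\ne0$. If $\kappa^TCv\ne0$ and $w^TB\kappa\ne0$, then $M+B\kappa\kappa^TC$ has larger rank, a contradiction.

We must show that the resultant in $s$ of $d_K$ and $d_K'd_K^*$ is a nonzero polynomial in $K$. If it vanished, these would have a common factor $r(s,K)$, monic and of positive degree in $s$. Fix $K$, and take $\kappa$ with $\kappa^TS\kappa\ne0$. Then
\[
d_{K+t\kappa\kappa^T}=d_K+t\nu,\qquad\nu=(\kappa^TS\kappa)s^{n-1}+\cdots .
\]
Each root of $r(\,\cdot\,,K+t\kappa\kappa^T)$ is a root of $d_K'\nu-d_K\nu'$ or of $d_K^*\nu-d_K\nu^*$. These two polynomials are nonzero and independent of $t$. By continuity, $r$ is constant along the line. Such matrices $\kappa\kappa^T$ span the symmetric matrices, so $r$ is independent of $K$. This contradicts the previous paragraph.

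Finally, let $K_0,K_1$ be generic, and put $K=K_1-K_0$. A zero $\lambda$ of $G_0-G_0^*$ is not a root of $d_0d_0^*$, since those roots are poles of $G_0-G_0^*$. We have $d_1=d_0\det(I+G_0K)$ and $d_1^*=d_0^*\det(I+G_0^*K)$. The two determinants agree at $\lambda$. They are nonzero there, because $d_1$ and $d_1^*$ are coprime. By \eqref{eq:congruence}, $G_1-G_1^*$ vanishes at $\lambda$ to the same order as $G_0-G_0^*$. Exchanging $K_0$ and $K_1$ completes the proof.\qed

\subsection{A Lemma on Real Roots}
For $\delta\in\R[t]$, consider the ring $\R[t,w]/(w^2-\delta)$. Its elements $\varphi=X+wY$ have the multiplicative norm $X^2-\delta Y^2$. Fix an integer $j>\frac12\deg\delta$, and call $\varphi\neq0$ \emph{dominant} if $\deg Y\le\deg X-j$. Dominance is preserved by products and by exact division by polynomials in $t$.

\begin{lemma}\label{lem:roots}
Let $\delta>0$ on an open interval $\mathcal I$. Let $t_0$ be nonreal, and let $w_0^2=\delta(t_0)\ne0$. Then there is a dominant $\varphi$ that vanishes at $(t_0,w_0)$ and has norm $(t-t_0)(t-\bar t_0)\varrho(t)$, where all roots of $\varrho$ are simple and lie in $\mathcal I$.
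\end{lemma}
\begin{proof}
Move $t_0$ to a point of $\mathcal I$ along a simple path that avoids the zeros of $\delta$ and is nonreal until its end. Let $\bar t_0$ follow the conjugate path. Then split the double point into two nearby real points. This gives a continuous path $a_\tau$, $0\le\tau\le1$, of pairwise coprime monic real quadratics, each coprime to $\delta$. Continue $\sqrt\delta$ from $w_0$ along the way, and let $b_\tau$ be its Hermite interpolant at the roots of $a_\tau$. Then $b_\tau$ is real, of degree at most one, and continuous in $\tau$, with $b_\tau^2\equiv\delta\pmod{a_\tau}$.

Choose a compact interval $\mathcal I'\subset\mathcal I$ that contains no root of any $a_\tau$. Fix a monic $x$ of degree $M\ge\max(j,3)$ with $M$ distinct roots in the interior of $\mathcal I'$.

\emph{One step.} Let $(a,b)$ and $(\hat a,\hat b)$ be distinct nearby points of the path. The polynomial $b+\hat b$ is invertible modulo $\hat a$, because $2\hat b$ is. Define $Y$, of degree at most one, and $X$ by
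\[
(b+\hat b)Y\equiv(a-\hat a)x\pmod{\hat a},\qquad X=ax-bY+\eps a\hat a .
\]
Then $Y$ is small and nonzero, $\varphi=X+wY$ is dominant, and
\begin{equation}\label{eq:mod}
\varphi\equiv(w-b)Y\pmod a,\qquad\varphi\equiv(w+\hat b)Y\pmod{\hat a}.
\end{equation}
So the norm of $\varphi$ is $a\hat a$ times a polynomial of degree $2M$.

On $\mathcal I'$, both real functions $X\pm\sqrt\delta\,Y$ are close to $ax$. Each therefore has a zero near each root of $x$. Their values at a given point are nonconstant affine functions of $\eps$. We may thus choose a small $\eps$ so that their zeros avoid any prescribed finite set. If they avoid the zeros of $Y$, we obtain $2M$ distinct points, and these are all the remaining roots of the norm. By compactness, one step size works along the whole path.

\emph{Composition.} Subdivide the path into small steps, with quadratics $a_{(0)},\dots,a_{(L)}$ and elements $\varphi_1,\dots,\varphi_L$. At each step avoid all real roots produced earlier. By \eqref{eq:mod}, $\varphi_i\varphi_{i+1}$ is divisible by $a_{(i)}$. The quadratics are pairwise coprime, so
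\[
\varphi=\frac{\varphi_1\cdots\varphi_L}{a_{(1)}\cdots a_{(L-1)}}
\]
lies in the ring. It is dominant, and it vanishes at $(t_0,w_0)$ because $\varphi_1$ does. Its norm is $a_{(0)}a_{(L)}$ times a polynomial with simple roots, all in $\mathcal I'$. The two roots of $a_{(L)}$ are distinct and lie in $\mathcal I\setminus\mathcal I'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:represent}}\label{app:represent}
For $e,e'\in\R[s]^k$ put
\[
q(e,e')=\frac{e^*\Psi e'+e'^*\Psi e}{2\chi},\qquad q(e)=q(e,e).
\]
The numerator is odd and divisible by $\chi_0$. So $q$ is a symmetric bilinear form over the ring of even polynomials. Since $W(\omega_0)$ is indefinite, $q(e)(i\omega_0)$ takes both signs. For the same reason, $\Phi=\Psi/\chi_0$ has rank at least two outside a finite set. By the definition of $\chi_0$, the matrix $\Phi$ vanishes nowhere.

\emph{Step 1: General position.} Fix a positive degree. We claim that every $e$ of this degree, outside a proper algebraic subset, has these properties:
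\begin{enumerate}
\item[(a)] its leading coefficient satisfies $e_\infty^TSe_\infty\ne0$, and $q(e)$ is nonzero at $i\omega_0$ and at the roots of $\chi$;
\item[(b)] $\Phi(s)e(s)\ne0$ for all $s\in\mathbb C\setminus\{0\}$;
\item[(c)] the roots of $q(e)$ are simple.
\end{enumerate}
Real points are Zariski dense, so we may allow complex coefficients, keeping $e^*(s)=e(-s)^T$. Then $e(s)$ and $e(-s)$ can be chosen independently for each $s\ne0$. This and $S\neq0$ give (a), except at the origin.

At the origin, expand $\Phi=\Phi^{(0)}+s\Phi^{(1)}+\cdots$ and $e=u_0+su_1+\cdots$. If $\chi=\chi_0$, then $\Phi^{(0)}$ is symmetric and $q(e)(0)=u_0^T\Phi^{(0)}u_0$. Otherwise $\Phi^{(0)}$ is skew and $q(e)(0)=2u_0^T\Phi^{(0)}u_1+u_0^T\Phi^{(1)}u_0$. Since $\Phi^{(0)}\ne0$, neither expression vanishes identically.

The equation $\Phi(s)e(s)=0$ imposes at least two conditions on $e$ for all but finitely many $s$, and at least one for the rest. Counting dimensions gives (b). Where (b) holds, $q(e)(s)$ has a nonzero derivative with respect to $e(-s)$ whenever $s\neq0$. Parametric transversality gives simple roots for almost every $e$. So the discriminant is not identically zero, which gives (c).

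\emph{Step 2: Removing real roots.} Take $e$ with (a)--(c), and let $\pm s_1,\dots,\pm s_r$, with $s_i>0$, be the real roots of $q(e)$. Put $g=\prod_i(s+s_i)$. The real roots of $q(ge)=gg^*q(e)$ are the same points, and each is now double. For $e'$ of lower degree than $ge$,
\[
q(ge,e')(s_i)=\frac{g(s_i)}{2\chi(s_i)}\,e'(-s_i)^T\Psi(s_i)e(s_i).
\]
By (a), (b), and interpolation, we can give each of these numbers the sign that $q(ge)$ has near $s_i$. For small $\eps>0$, the polynomial $q(ge+\eps e')$ then has no real roots, and its leading term is unchanged. This persists under a further small perturbation that restores (a)--(c). Call the resulting vector $e_1$.

Regard even polynomials as polynomials in $t=-s^2$. Then $a=q(e_1)$ factors as $a=a_+a_{\rm c}$. Here $a_+$ has only simple positive roots, and $a_{\rm c}$ is monic with only simple nonreal roots.

\emph{Step 3: Removing nonreal roots.} Choose $e_2$ so that $c=q(e_2)$ and $a$ have opposite signs at $t=\omega_0^2$. By (b), we may perturb $e_2$ so that $b=q(e_1,e_2)$ is nonzero at the roots of $a_{\rm c}$. Then $\delta=b^2-ac$ is positive on an open interval $\mathcal I\subset(0,\infty)$ around $\omega_0^2$. Shrink $\mathcal I$ so that it contains no root of $a_+$ and no $\omega^2$ with $\chi(i\omega)=0$.

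At each root $t_0$ of $a_{\rm c}$ we have $\delta(t_0)=b(t_0)^2\ne0$. Apply Lemma~\ref{lem:roots} with $w_0=-b(t_0)$ to one root from each conjugate pair, using disjoint subintervals of $\mathcal I$. The product $X+wY$ of the resulting elements is dominant and satisfies
\[
a_{\rm c}\mid X-bY,\qquad X^2-\delta Y^2=a_{\rm c}\varrho,
\]
where all roots of $\varrho$ are simple and lie in $\mathcal I$. Set
\[
x_1=\frac{X-bY}{a_{\rm c}},\qquad x_2=a_+Y,\qquad e=x_1e_1+x_2e_2 .
\]
Then
\[
a\,q(e)=(ax_1+bx_2)^2-\delta x_2^2=a_+^2(X^2-\delta Y^2)=a\,a_+\varrho .
\]
So $\rho=q(e)=a_+\varrho$ has only simple positive roots in $t$, and hence only simple imaginary roots in $s$. It is coprime to $\chi$, by (a) and the choice of $\mathcal I$.

Finally, if the integer $j$ defining dominance is large enough, $x_1e_1$ has higher degree than $x_2e_2$. The leading coefficient of $e$ is then a nonzero multiple of that of $e_1$. By (a) and \eqref{eq:Psi}, $\deg(e^*\Psi e)=2n-1+2\deg e$.\qed

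\end{document}
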